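# Sharp counter-example bounds for the inductive synthesis of control Lyapunov functions for uncertain linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masti, Fabiani, Gnecco and Bemporad proved that their counter-example guided inductive synthesis (CEGIS) scheme for uncertain linear systems terminates. We determine how many iterations it can take. Let $n$ and $m$ be the numbers of states and inputs, and let $\kappa=\eta/\varepsilon$ be the ratio of the two hyperparameters. With its exact verifier, the unmodified scheme generates at most $(C\sqrt{n+m}\,\kappa)^{n-1+m/2}$ counter-examples, where $C$ is an absolute constant. This holds for every compact uncertainty set, whichever feasible candidates the learner proposes, and without any bound on the controller variable. For $n\ge2$, an unfavorable choice of candidates attains the exponent. We extend both bounds to inexact verifiers. Finally, when the controller variable ranges over a compact convex set, a suitable choice of candidates reduces the count to $O(n(n+m)\log((n+m)\kappa))$, again independently of the problem data.

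## I. Introduction

A quadratic control Lyapunov function and a linear feedback for an uncertain linear system can be obtained from a family of linear matrix inequalities (LMIs), one for each admissible plant. This family is usually too large to be written down. The CEGIS scheme of Masti, Fabiani, Gnecco and Bemporad [1] therefore alternates two steps:

1. A *learner* solves the LMIs of the plants collected so far, with a margin $\varepsilon$ and a bound $\eta$ on the Lyapunov variable.
2. A *verifier* either accepts the candidate, or adds to the collection a plant on which it fails the most.

The main result of [1], Theorem 2, states that this loop terminates if the uncertainty set and the domain of the controller variable are compact. Its proof extracts convergent subsequences, and the number of iterations is left as an open question. Finite termination is also the guarantee given for the fault-tolerant extension in [2].

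Related work offers quantitative results of two kinds. The first kind allows an arbitrary learner. The loop is an instance of the cutting-set method [3], for which the packing argument of Mutapcic and Boyd [4] gives a bound of order $\varepsilon^{-p}$, where $p=n(n+1)/2+nm$ is the number of unknowns. Polyhedral approximation of convex bodies [5], [6], including its greedy versions [7], gives exponents of about half the ambient dimension. Here that is still quadratic in $n$.

The second kind prescribes a central candidate. Examples are the ellipsoid methods for robust LMIs [8], [9] and the learner of Ravanbakhsh and Sankaranarayanan [10]. Their counts are polynomial in the number of unknowns and in the logarithm of a volume ratio. In the present setting, bounds of both kinds depend on the sizes of the uncertainty set and of the search domain. Iteration bounds are also known for polyhedral Lyapunov functions, with states as counter-examples [11].

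Write $\kappa=\eta/\varepsilon$ and $d=n-1+m/2$. Our contributions are the following:

- We prove that the scheme of [1] generates at most $(C\sqrt{n+m}\,\kappa)^d$ counter-examples. The exponent is linear in the dimensions, and the bound involves neither the uncertainty set nor the domain of the controller variable, which may be unbounded. A verifier with inaccuracy $\theta\le\kappa$, defined in §II, costs a factor $1+\theta$ (Theorem 1).
- For compact convex domains and the same verifiers, we give a rule for choosing the candidate that needs $O(p\log((n+m)\kappa))$ counter-examples. This is the rate of the center-of-gravity method, with the problem data removed from the logarithm (Theorem 2).
- For all $n\ge2$ and $m\ge1$, we show that the first bound is attained, up to a factor depending only on $n$ and $m$ (Theorem 3). The worst case over systems and learners is thus of exact order $(1+\theta)\kappa^{n-1+m/2}$ for large $\kappa$.

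The scheme is recalled in §II and its counter-examples are counted in §III. The choice of hyperparameters and candidates is treated in §IV, and §V contains the worst-case examples.

## II. Problem definition and preliminaries

Consider the system
$$
x(k+1)=A(k)x(k)+B(k)u(k),\qquad [A(k)\ \ B(k)]\in\Omega\subseteq\mathbb R^{n\times r},
$$
where $n,m\ge1$ and $r=n+m$. We write $M=[A\ \ B]$ for a plant and $Z=\left[\begin{smallmatrix}X\\W\end{smallmatrix}\right]\in\mathbb R^{r\times n}$ for a candidate, with $X$ symmetric. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

**Standing Assumption 1.** The sets $\Omega$ and $\mathcal W\subseteq\mathbb R^{m\times n}$ are nonempty, and $\eta\ge\varepsilon>0$. □

For $X\succ0$, put $P=X^{-1}$ and $K=WP$. Define
$$
L(M,Z)=\begin{bmatrix}X&(MZ)^\top\\ MZ&X\end{bmatrix},\qquad
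\Xi(M,Z)=\begin{bmatrix}P&(A+BK)^\top P\\ P(A+BK)&P\end{bmatrix},
$$
so that $\Xi=\operatorname{diag}(P,P)\,L\,\operatorname{diag}(P,P)$. If $\Xi(M,Z)\succeq0$ for all $M\in\Omega$, then $x^\top Px$ does not increase under $u=Kx$. It is then a control Lyapunov function in the sense of [1].

**Algorithm 1 (CEGIS scheme of [1]).** Take $M_1\in\Omega$. For $i=1,2,\dots$:

- *Learner.* Choose any $Z_i$ in
$$
\mathcal F_i=\{Z:\ L(M_j,Z)\succeq\varepsilon I\text{ for all }j\le i,\ \ X\preceq\eta I,\ \ W\in\mathcal W\}. \tag{1}
$$
If this set is empty, declare infeasibility and stop.
- *Verifier.* Let $\lambda_i(M)=\lambda_{\min}(\Xi(M,Z_i))$ and $\lambda_i^\star=\inf_{M\in\Omega}\lambda_i(M)$. If $\lambda_i^\star\ge0$, return $(P_i,K_i)$ and stop. Otherwise return a counter-example $M_{i+1}\in\Omega$, that is, a plant with $v_i:=-\lambda_i(M_{i+1})>0$.

In [1] only the vertices of the convex hull of the samples are kept. This gives the same set (1), because $L$ is affine in $M$.

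We call the verifier *$\theta$-accurate*, for $\theta\ge0$, if its counter-examples satisfy
$$
\lambda_i(M_{i+1})-\lambda_i^\star\le\theta\,(v_i+\varepsilon/\eta^2). \tag{2}
$$
This allows both relative and absolute errors. The verifier of [1] returns a minimizer, so it has $\theta=0$. We denote by $N$ the number of counter-examples in a run. A finite run has $N+1$ iterations.

Dividing $Z$, $\mathcal W$, $\varepsilon$ and $\eta$ by $\eta$ multiplies both sides of (2) by $\eta$, and leaves $K$ and $\kappa$ unchanged. In all proofs we therefore take
$$
\eta=1,\qquad\varepsilon=1/\kappa .
$$
Every candidate then satisfies $I\preceq P_i\preceq\kappa I$.

## III. Counting the counter-examples

### A. The learner task

For $X\succ0$, let
$$
\gamma(M,Z)=\|X^{-1/2}MZX^{-1/2}\|
$$
be the closed-loop gain in the norm defined by $P$.

**Lemma 1.** Let $0\prec X\preceq I$. For all $t\in\mathbb R$ and $a\in\mathbb R^n$,
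$$
L(M,Z)\succeq t\operatorname{diag}(X,X)\iff\Xi(M,Z)\succeq t\operatorname{diag}(P,P)\iff\gamma(M,Z)\le1-t, \tag{3}
$$
$$
|MZa|\le\gamma(M,Z)\,(a^\top Xa)^{1/2}. \tag{4}
$$
In a run with $\eta=1$, we have $\gamma(M_j,Z_i)\le1$ for $j\le i$. If a $\theta$-accurate verifier with $\theta\le\kappa$ rejects $Z_i$, then
$$
\gamma(M,Z_i)\le2(1+\kappa v_i)\quad\text{for all }M\in\Omega. \tag{5}
$$
□

*Proof.* Congruence by $\operatorname{diag}(X^{-1/2},X^{-1/2})$ turns $L$ into a matrix with identity diagonal blocks and smallest eigenvalue $1-\gamma$. This gives (3), and hence the bound for $j\le i$. Inequality (4) follows from $|MZa|\le|X^{-1/2}MZa|$.

Since $\lambda_i^\star<0$ and $P_i\succeq I$, we have $\Xi(M,Z_i)\succeq\lambda_i^\star\operatorname{diag}(P_i,P_i)$ on $\Omega$. By (3) and (2),
$$
\gamma(M,Z_i)\le1-\lambda_i^\star\le1+v_i+\kappa(v_i+1/\kappa)\le2(1+\kappa v_i).\qquad∎
$$

### B. The verifier task

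Plants have $nr$ entries, but the verifier compares them only through rank-one functionals $M\mapsto b^\top Mz$. This is why the exponent is linear in the dimensions.

**Lemma 2.** Let $\eta=1$, and suppose that a $\theta$-accurate verifier with $\theta\le\kappa$ rejects $Z_i$. Then there are an integer $k\ge0$ with $2^k\le\kappa$, and vectors $b\in\mathbb R^n$ and $z\in\mathbb R^r$ with $|b|\le1$, such that, for $g=2^{k-1}/\kappa$,
$$
\begin{aligned}
b^\top(M_{i+1}-M_j)z&\ge g, & |M_jz|&\le1 &&\text{for all }j\le i,\\
b^\top(M-M_{i+1})z&\le\theta g, & |Mz|&\le16^{k+1} &&\text{for all }M\in\Omega.
\end{aligned}
$$
□

*Proof.* Let $\xi=(\xi_1,\xi_2)$ be a unit eigenvector of $\Xi(M_{i+1},Z_i)$ for the eigenvalue $-v_i$. Put
$$
a=P_i\xi_1,\qquad b_0=-P_i\xi_2,\qquad s=(|a|^2+|b_0|^2)^{1/2}\in[1,\kappa].
$$
As a function of $M$, the quantity $\xi^\top\Xi(M,Z_i)\xi$ is a constant minus $2b_0^\top MZ_ia$. It equals $-v_i$ at $M_{i+1}$. By (1) it is at least $s^2/\kappa$ at $M_1,\dots,M_i$, and it is at least $\lambda_i^\star$ on $\Omega$. Using (2) and $s\ge1$, we obtain
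$$
2b_0^\top(M_{i+1}-M_j)Z_ia\ge v_i+\frac{s^2}{\kappa},\qquad
2b_0^\top(M-M_{i+1})Z_ia\le\theta\Big(v_i+\frac{s^2}{\kappa}\Big). \tag{6}
$$

Let $h=(\kappa v_i+s^2)/s^{3/2}$, so that $h\ge s^{1/2}\ge1$. Choose $k$ with $2^k\le\min\{h,\kappa\}<2^{k+1}$, and set
$$
b=\frac{b_0}{s},\qquad z=\frac{2^k}{h\,s^{1/2}}\,Z_ia .
$$
Then (6) becomes the two inequalities involving $g$.

Since $a^\top X_ia=a^\top\xi_1\le s$, inequality (4) gives $|Mz|\le(2^k/h)\,\gamma(M,Z_i)$. This is at most $1$ for $M=M_j$, $j\le i$. For general $M\in\Omega$, use (5), together with $1+\kappa v_i\le hs^{3/2}$ and $s^{1/2}\le\min\{h,\kappa\}<2^{k+1}$. The result is $|Mz|\le2^{k+1}s^{3/2}\le16^{k+1}$. ∎

We call a finite sequence of triples $(b_l,z_l,D_l)\in\mathbb R^n\times\mathbb R^r\times\mathbb R^{n\times r}$ a *$(g,\theta)$-sequence* if $|b_l|\le1$ and
$$
b_l^\top(D_l-D_j)z_l\ge g\quad(j<l),\qquad b_l^\top(D_j-D_l)z_l\le\theta g\quad(j>l). \tag{7}
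$$

The next lemma bounds its length when the data are normalized. It adapts to bilinear forms the device of [5], [6], in which a point is displaced along its normal before packing. Recall that $2d=n+r-2\ge1$. In particular, absolute factors can be absorbed into $C^d$.

**Lemma 3.** Let $0<g\le1$. A $(g,\theta)$-sequence with $|z_l|\le1$ and $\|D_l\|\le1$ for all $l$ has length at most $(1+\min\{\theta,2/g\})(C/g)^d$. □

*Proof.* The second inequality in (7) always holds with $2/g$ in place of $\theta$. It therefore suffices to prove the bound $(1+\theta)(C/g)^d$. We proceed in two parts.

i) Assume first that $|b_l||z_l|\ge1/2$ for all $l$, and allow $0<g\le2$. For $\zeta=(b,z)$ and $y$ in $\mathbb R^{n+r}$, define
$$
S_l=\begin{bmatrix}0&D_l\\D_l^\top&0\end{bmatrix},\qquad
q_l(\zeta)=\tfrac12\zeta^\top S_l\zeta=b^\top D_lz,\qquad
\phi_l(y)=\min_\zeta\big\{q_l(\zeta)+|\zeta-y|^2\big\}.
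$$
Thus $\phi_l$ is a Moreau envelope of $q_l$. Since $\|S_l\|\le1$, the function being minimized has Hessian $S_l+2I\succeq I$.

Let $\mathcal T_l$ be the set of points $(sb_l,tz_l)+e$, where $s,t\in[1,2]$, the vector $e$ is orthogonal to $(b_l,0)$ and $(0,z_l)$, and $|e|\le\sqrt g/3$. Put $\mathcal U_l=(I+S_l/2)\mathcal T_l$. Points of $\mathcal T_l$ have norm at most $3$, so $\mathcal U_l$ lies in the ball of radius $5$. Writing $\omega_k$ for the volume of the unit ball of $\mathbb R^k$, we have
$$
\operatorname{vol}\mathcal U_l\ge2^{-(2d+2)}\cdot\tfrac12\,\omega_{2d}\,(g/9)^d. \tag{8}
$$

We now bound the overlap of these sets. Any $y\in\mathcal U_l$ has the form $(I+S_l/2)\zeta+e'$, with $\zeta=(sb_l,tz_l)$ and $|e'|\le\sqrt g/2$. The gradient of $q_l+|\cdot-y|^2$ at $\zeta$ is $-2e'$. Strong convexity gives
$$
\phi_l(y)\ge q_l(\zeta)+|\zeta-y|^2-g/2 .
$$
For every $j$ we also have $\phi_j(y)\le q_j(\zeta)+|\zeta-y|^2$. By (7) and $1\le st\le4$, it follows that for $y\in\mathcal U_l$,
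$$
\phi_j(y)\le\phi_l(y)-g/2\quad(j<l),\qquad \phi_j(y)\le\phi_l(y)+(4\theta+\tfrac12)g\quad(j>l).
$$

Suppose that $y$ lies in $\mathcal U_{l_1},\dots,\mathcal U_{l_\nu}$, with $l_1<\dots<l_\nu$. Then
$$
(\nu-1)g/2\le\phi_{l_\nu}(y)-\phi_{l_1}(y)\le(4\theta+\tfrac12)g,
$$
so $\nu\le8\theta+2$. Compare (8) with the volume $5^{2d+2}\omega_{2d+2}$ of the ball, and use $\omega_{2d+2}\le\pi\omega_{2d}$. The length is at most $200\pi(8\theta+2)(900/g)^d$.

ii) In general, discard the first triple. The others satisfy $g\le2|b_l||z_l|$ by (7). Group them by the integer $k\ge0$ with $2^{-k-1}<|b_l||z_l|\le2^{-k}$. In group $k$, replace $(b_l,z_l)$ by $(b_l/|b_l|,\,2^k|b_l|z_l)$. A nonempty group becomes a $(2^kg,\theta)$-sequence with $2^kg\le2$, to which part i) applies. The resulting bounds form a geometric series of ratio $2^{-d}\le2^{-1/2}$. ∎

### C. Convergence of the CEGIS scheme

Lemma 2 does not provide Euclidean bounds on $z$ or on the plants. We therefore measure $z$ in a norm defined by the samples, and show that this norm changes substantially only a few times.

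Consider finitely many pairs $(z_l,D_l)$ such that, for some $H\ge2$,
$$
|D_jz_l|\le1\quad(j<l),\qquad |D_jz_l|\le H\quad(\text{all }j,l). \tag{9}
$$
Fix $R>\max_l|z_l|$, and define the origin-symmetric convex bodies
$$
\mathcal K_0=\{z:|z|\le R,\ |D_jz|\le H\text{ for all }j\},\qquad
\mathcal K_l=\{z\in\mathcal K_0:|D_jz|\le1\text{ for all }j\le l\}.
$$
They decrease with $l$, they all contain $H^{-1}\mathcal K_0$, and $z_l\in\mathcal K_{l-1}$.

**Lemma 4.** Let $\chi>1$. If $0=l_0<l_1<\dots<l_E$ and $\mathcal K_{l_{k-1}}\not\subseteq\chi\mathcal K_{l_k}$ for $k=1,\dots,E$, then $E\le r(1-1/\chi)^{-r}\ln H$. □

*Proof.* Write $\mathcal K=\mathcal K_{l_{k-1}}$ and $\mathcal K'=\mathcal K_{l_k}$. By separation and symmetry, there is a linear functional $\varphi$ with $\max_{\mathcal K}\varphi=1$ and $|\varphi|<1/\chi$ on $\mathcal K'$. Let $z\in\mathcal K$ attain the maximum. The set
$$
z/\chi+(1-1/\chi)\big(\mathcal K\cap\{\varphi\ge0\}\big)
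$$
lies in $\mathcal K\cap\{\varphi\ge1/\chi\}$. This set and its negative are disjoint subsets of $\mathcal K\setminus\mathcal K'$, of total volume $(1-1/\chi)^r\operatorname{vol}\mathcal K$. Hence
$$
H^{-r}\le\big(1-(1-1/\chi)^r\big)^E\le\exp\big(-E(1-1/\chi)^r\big).\qquad∎
$$

**Lemma 5.** Let $0<g\le1$. A $(g,\theta)$-sequence satisfying (9) has length at most
$$
\big(1+\min\{\theta,\sqrt r/g\}\big)\,(C\sqrt r/g)^d\,\ln H .
$$
□

*Proof.* Set $l_0=0$. Let $l_{k+1}$ be the first $l>l_k$ with $\mathcal K_{l_k}\not\subseteq2\mathcal K_l$, as long as one exists. By Lemma 4 and $r\le2d+1$, this selects $E\le r2^r\ln H\le C^d\ln H$ positive indices. The other indices form at most $E+1$ blocks. In the block following $l_k$, we have $z_l\in\mathcal K_{l_k}\subseteq2\mathcal K_l$.

By John's theorem [12], every origin-symmetric convex body in $\mathbb R^r$ lies between $S\mathbb B$ and $\sqrt r\,S\mathbb B$ for some invertible $S$, where $\mathbb B$ is the unit ball. Apply this to $\mathcal K_{l_k}$. Within the block, $|S^{-1}z_l|\le\sqrt r$ and $\|D_lS\|\le2$. The triples
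$$
\big(b_l,\ S^{-1}z_l/\sqrt r,\ D_lS/2\big)
$$
therefore form a $(g/(2\sqrt r),\theta)$-sequence satisfying the hypotheses of Lemma 3. Summing over the blocks and adding $E$ proves the claim. ∎

We can now state the main result.

**Theorem 1.** Let $\kappa=\eta/\varepsilon$ and $d=n-1+m/2$. For every $\Omega$, $\mathcal W$ and $M_1$, and every choice of the candidates $Z_i\in\mathcal F_i$, the following hold.

i) If the verifier is $\theta$-accurate with $0\le\theta\le\kappa$, then
$$
N\le(1+\theta)\,\big(C\sqrt{n+m}\;\kappa\big)^{d}.
$$

ii) If the verifier returns arbitrary counter-examples, and
$$
\Gamma:=\eta^{-1}\sup\{\|AX+BW\|:\ [A\ \ B]\in\Omega,\ 0\preceq X\preceq\eta I,\ W\in\mathcal W\}
$$
is finite, then $N\le\big(C\sqrt{n+m}\;\kappa\big)^{d+1}\ln(2+\Gamma)$.

In both cases, at iteration $N+1$ Algorithm 1 either returns a control Lyapunov function and its controller, or certifies that no $Z$ satisfies the constraints in (1) for all plants of $\Omega$. □

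*Proof.* It suffices to bound the number of counter-examples in any finite initial part of a run.

i) Group the iterations by the integer $k$ of Lemma 2. In group $k$, the triples $(b,z,M_{i+1})$, in order of appearance, form a $(2^{k-1}/\kappa,\theta)$-sequence. They satisfy (9) with $H=16^{k+1}$. By Lemma 5, the total number of counter-examples is at most
$$
(1+\theta)(2C\sqrt r\,\kappa)^d\,\ln 16\,\sum_{k\ge0}(k+1)2^{-kd}.
$$
The series is bounded by an absolute constant, since $d\ge1/2$.

ii) The quadratic form of $L(M_{i+1},Z_i)$ is negative at some unit vector $(a,-b)$. At that vector, the form of $L(M_j,Z_i)$ is at least $1/\kappa$ for $j\le i$. With $z=Z_ia$, we get $b^\top(M_{i+1}-M_j)z\ge1/(2\kappa)$. Moreover, $|M_jz|\le1$ for $j\le i$ by Lemma 1, and $|Mz|\le\Gamma$ on $\Omega$.

The finitely many triples $(b,z,M_{i+1})$ thus form a $(1/(2\kappa),\theta)$-sequence for some large $\theta$, and satisfy (9) with $H=2+\Gamma$. Lemma 5 gives the bound.

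The last assertion follows from the two stopping rules. ∎

**Remark 1.** Structured uncertainty lowers the exponent further. Suppose that every plant has the form $M_1+U\Delta V$, with $\Delta\in\mathbb R^{n'\times r'}$ and $n'+r'\ge3$. Here $U$ and $V$ are fixed, and $U$ has orthonormal columns. In the proof above, replace $(b,z,M_{i+1})$ by $(U^\top b,Vz,\Delta_{i+1}/2)$. This halves $g$ and preserves (9). Lemmas 3–5 apply unchanged in dimensions $(n',r')$, so Theorem 1 holds with $d=(n'+r')/2-1$ and with $\sqrt{r'}$ in place of $\sqrt{n+m}$. If $B$ is known and $n\ge2$, as in both examples of [1], this gives $d=n-1$. □

## IV. Computational aspects

### A. Choosing $\eta$, $\varepsilon$ and $\mathcal W$

Theorem 1 i) allows $\mathcal W=\mathbb R^{m\times n}$. Only $\kappa$ is then left to choose, and it can be found by doubling.

Suppose that $\Omega$ is compact and that some $Z$ satisfies $L(M,Z)\succ0$ on $\Omega$. After scaling $Z$, the constraints in (1) hold on all of $\Omega$ with $\eta=1$ and $\varepsilon=1/\kappa^\star$, for some $\kappa^\star\ge1$. Run Algorithm 1 with the exact verifier for $\kappa=1,2,4,\dots$, moving to the next value upon infeasibility. It succeeds for some $\kappa<2\kappa^\star$. Summing the bounds of Theorem 1, the total number of counter-examples is at most $(C\sqrt{n+m}\,\kappa^\star)^d$. No knowledge of $\kappa^\star$ is needed.

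### B. Speeding up the learning process

Algorithm 1 leaves the choice of $Z_i\in\mathcal F_i$ open. The usual volume argument for central candidates depends on the initial size of $\mathcal F_i$, which can be arbitrarily large. We avoid this dependence by first enclosing $\mathcal F_i$ in a parallelotope on which the LMI of every plant is uniformly bounded. The enclosure uses the determinant exchange argument behind the barycentric spanners of Awerbuch and Kleinberg [13].

**Theorem 2.** Let $\mathcal W$ be compact and convex, and let $p=n(n+1)/2+nm$. There is a rule for choosing $Z_i\in\mathcal F_i$, using only $\eta$, $\varepsilon$, $\mathcal W$ and the samples received, such that
$$
N\le C\,p\,\ln\big((n+m)\kappa\big)
$$
for every $\Omega$ and every $\theta$-accurate verifier with $\theta\le\kappa$. □

*Proof.* For a rejected candidate, let $\nu_i=\|M_{i+1}Z_i\|$. The learner can compute this number. Call $Z_i$ *moderate* if $\nu_i\le3r$. We have $v_i\le\|P_iM_{i+1}Z_iP_i\|\le\kappa^2\nu_i$, so (4) and (5) give
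$$
\|MZ_i\|\le2+2\kappa^3\nu_i\quad\text{for all }M\in\Omega. \tag{10}
$$
Put $H=8r\kappa^3$. By (10), a moderate candidate satisfies $\|L(M,Z_i)\|\le1+H\le2H$ on $\Omega$.

We first count the rejected candidates that are not moderate, in any finite part of a run. For each of them, take a unit vector $a$ with $|M_{i+1}Z_ia|=\nu_i$, and set $z=(3r/\nu_i)Z_ia$. By Lemma 1 and (10), the pairs $(z,M_{i+1})$ satisfy (9). Since $|M_{i+1}z|=3r$, the $l$-th pair has $z_l\in\mathcal K_{l-1}\setminus2r\mathcal K_l$. Lemma 4 with $\chi=2r$ shows that there are at most $2r\ln H$ such candidates.

The rule has three stages. It is followed until Algorithm 1 stops.

i) *Finding a basis.* Keep a list $Q_1,\dots,Q_k$, initially empty. While $\mathcal F_i$ is not contained in its span, choose a linear functional $\varphi$ that vanishes on the list but not identically on $\mathcal F_i$. Propose a maximizer of $|\varphi|$ over $\mathcal F_i$. If it is moderate, append it as $Q_{k+1}$ and record $\varphi_{k+1}=\varphi/\varphi(Q_{k+1})$.

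The list remains linearly independent, so this stage has at most $p$ moderate candidates.

ii) *Improving the basis.* While some $Z=\sum_l\mu_lQ_l\in\mathcal F_i$ has a coefficient with $|\mu_l|>2$, propose it. If it is moderate, replace that $Q_l$ by $Z$.

At the start of this stage, the $k\times k$ matrix $[\varphi_l(Q_j)]$ is triangular with unit diagonal. Each replacement more than doubles the modulus of its determinant. Its entries always have modulus at most $1$, because the sets $\mathcal F_i$ decrease and $|\varphi_l|\le1$ on the set for which $\varphi_l$ was recorded. The determinant therefore has modulus at most $k!$, and there are at most $\log_2p!$ replacements.

iii) *Cutting through the centroid.* From now on $\mathcal F_i$ lies in
$$
\mathcal T=\Big\{\sum_{l=1}^k\mu_lQ_l:\ |\mu_l|\le2\Big\}.
$$
All $Q_l$ are moderate and $L$ is linear in $Z$. Hence $\|L(M,Z)\|\le4pH$ for $M\in\Omega$ and $Z\in\mathcal T$.

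Put $\rho=1/(8pH\kappa)$ and $\mathcal G_i=\mathcal F_i+\rho\mathcal T$. This is a convex body in the span of the list. Let $\bar Z_i$ be its centroid, and propose a $Z_i\in\mathcal F_i$ with $\bar Z_i-Z_i\in\rho\mathcal T$.

If $Z_i$ is rejected, there is a unit vector $\xi$ such that the linear functional $\psi(Z)=\xi^\top L(M_{i+1},Z)\xi$ is negative at $Z_i$. We have $\psi\ge1/\kappa$ on $\mathcal F_{i+1}$ and $|\psi|\le1/(2\kappa)$ on $\rho\mathcal T$. Thus
$$
\psi(\bar Z_i)<\frac1{2\kappa}\le\psi(Z)\quad\text{for all }Z\in\mathcal G_{i+1}.
$$
Grünbaum's inequality [14] states that a half-space not containing the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume. Hence $\operatorname{vol}\mathcal G_{i+1}\le(1-1/\mathrm e)\operatorname{vol}\mathcal G_i$. As long as $\mathcal F_i$ is nonempty,
$$
\rho^k\operatorname{vol}\mathcal T\le\operatorname{vol}\mathcal G_i\le(1+\rho)^k\operatorname{vol}\mathcal T .
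$$
This stage therefore has at most $Cp\ln(1+1/\rho)$ iterations.

Adding the four counts and using $2\le r\le p\le r^2$ completes the proof. ∎

**Remark 2.** Theorems 1 and 2 count calls to the verifier. They do not bound the cost of its global optimization problem, nor that of computing the centroids in stage iii). □

## V. Worst-case examples

### A. Rank-one uncertainty set

The first example shows that the exponents in Theorem 1 cannot be lowered. As in the classical example for Kelley's method [15, §3.3.2], curvature makes each constraint useful only near the candidate that produced it. The task here is to obtain curvature in all $2d$ directions with candidates of the required form.

**Theorem 3.** There are absolute constants $c,\kappa_0>0$ with the following property. For all $n\ge2$ and $m\ge1$ there is a compact set $\Omega$, depending only on $n$ and $m$ and containing $M_1=0$, such that the following hold whenever $\kappa\ge\kappa_0$ and $\mathcal W\supseteq\{W:\|W\|\le\eta\}$.

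i) The constraints in (1) can be satisfied for all plants of $\Omega$ at once.

ii) Some choice of the candidates $Z_i\in\mathcal F_i$ gives $N\ge(c\kappa)^d$ against every verifier.

iii) For every $\theta\in[0,\kappa]$, some run with a $\theta$-accurate verifier has $N\ge(1+\theta)(c\kappa)^d$. □

*Proof.* Let $\sigma\le1/16$ be a sufficiently small absolute constant. Put $\kappa_0=1/\sigma$ and $\delta=1/\kappa\le\sigma$. All $O(\sigma)$ terms below have absolute constants.

Let $e_1,e_2$ be the first two coordinate vectors of $\mathbb R^n$, and let $f\in\mathbb R^m$ be a unit vector. Let $\mathcal S$ be the set of pairs of unit vectors $(\alpha,\beta)\in\mathbb R^n\times\mathbb R^r$ with $|\alpha-e_1|\le\sigma$ and $|\beta-(e_2,0)|\le\sigma$. The distance between two such pairs is $\Delta=\max\{|\alpha-\alpha'|,|\beta-\beta'|\}$. Define
$$
y(\alpha)=\tfrac12(e_1+\alpha),\qquad w(\beta)=(\tfrac12e_2,f)+\tfrac12\beta,
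$$
$$
\Omega=\{t\,y(\alpha)w(\beta)^\top:\ t\in[0,1],\ (\alpha,\beta)\in\mathcal S\}.
$$
For a plant of this form,
$$
\gamma(t\,yw^\top,Z)=t\,(y^\top Py)^{1/2}(w^\top Gw)^{1/2},\qquad
G=\begin{bmatrix}I\\K\end{bmatrix}P^{-1}\begin{bmatrix}I\\K\end{bmatrix}^\top. \tag{11}
$$

*A family of candidates.* We claim that for each $(\alpha,\beta)\in\mathcal S$ and $\tau\in[1-\sigma,1]$ there is a candidate $Z=Z(\alpha,\beta,\tau)$ with $\frac14I\preceq X\preceq I$ and $\|W\|\le1$, such that
$$
\gamma\big(t\,y(\alpha')w(\beta')^\top,Z\big)\le\frac t\tau\Big(1-\frac{\Delta^2}{16}\Big) \tag{12}
$$
for all plants in $\Omega$, with equality when $\Delta=0$.

To construct it, write $y=y(\alpha)$ and $\hat w=\tau w(\beta)=(w_1,w_2)\in\mathbb R^n\times\mathbb R^m$. Set
$$
b=\frac{\alpha}{\alpha^\top y},\qquad (x,u)=\frac{\beta}{\beta^\top\hat w},\qquad \Pi=I-yb^\top,
$$
$$
P=bb^\top+\frac{1-(b^\top x)^2}{|\Pi x|^2}\,\Pi^\top\Pi,\qquad
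K=\frac{w_2(Px-w_1)^\top}{|w_2|^2}+\Big(I-\frac{w_2w_2^\top}{|w_2|^2}\Big)\frac{ux^\top}{|x|^2}.
$$
Up to errors of norm $O(\sigma)$, we have $y=b=e_1$, $w_1=x=e_2$, $w_2=f$ and $u=0$. All denominators are therefore $1+O(\sigma)$, and $\|P-I\|+\|K\|=O(\sigma)$. In particular, $P\succ0$ and $\|G\|\le1+O(\sigma)$.

Since $b^\top y=1$ and $\Pi y=0$, we have $Py=b$ and $y^\top Py=1$. By construction, $x^\top Px=1=w_1^\top x+w_2^\top u$. It follows that $Kx=u$ and $w_1+K^\top w_2=Px$. Hence $G\hat w=(x,u)$ and $\hat w^\top G\hat w=1$.

Expand the two quadratic forms around $y$ and $\hat w$. Use $\alpha^\top(\alpha'-\alpha)=-|\alpha'-\alpha|^2/2$, and the same identity for $\beta$. This gives
$$
y(\alpha')^\top Py(\alpha')\le1-\Big(\frac1{2\alpha^\top y}-\frac{\|P\|}4\Big)|\alpha'-\alpha|^2,
$$
$$
\tau^2\,w(\beta')^\top Gw(\beta')\le1-\Big(\frac\tau{2\beta^\top\hat w}-\frac{\tau^2\|G\|}4\Big)|\beta'-\beta|^2 .
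$$
Both coefficients in parentheses are at least $1/4-O(\sigma)\ge1/8$. Now take $Z=\frac12\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]P^{-1}$. It satisfies the bounds on $X$ and $W$. Since $\gamma$ is unchanged by positive scaling of $Z$, (11) gives (12), which proves the claim.

We record two further facts. First, by (3) and $X\succeq\frac14I$, such a candidate satisfies $L(M,Z)\succeq\delta I$ whenever $\gamma(M,Z)\le1-4\delta$. This is the case if
$$
\gamma(M,Z)\le\frac{1-5\delta}{1-\delta}. \tag{13}
$$

Second, the two spherical caps defining $\mathcal S$ project onto sets containing balls of radius $\sigma/2$, in dimensions $n-1$ and $r-1$. Lifting maximal separated subsets of these balls gives a set $\mathcal N\subseteq\mathcal S$ with pairwise distances at least $13\sqrt\delta$ and
$$
|\mathcal N|\ge\Big(\frac{\sigma}{26\sqrt\delta}\Big)^{2d}=\Big(\frac{\sigma^2\kappa}{676}\Big)^d .
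$$

i) Take $X=I-\frac34e_2e_2^\top$ and $W=0$. By (11), $\gamma\le\frac12+O(\sigma)\le\frac34$ on $\Omega$. By (3), $L\succeq\frac1{16}I\succeq\delta I$ on $\Omega$.

ii) The learner proposes $Z(\alpha,\beta,1-\delta)$ for the points $(\alpha,\beta)\in\mathcal N$, one after another. Each candidate is rejected, because the plant $y(\alpha)w(\beta)^\top$ has gain $1/(1-\delta)>1$.

By (12), the parameters of any counter-example lie within $4\sqrt\delta$ of the current point of $\mathcal N$. They are therefore at distance at least $9\sqrt\delta$ from all its other points. Since $81/16>5$, this counter-example satisfies (13) for every later candidate. The initial plant $M_1=0$ satisfies (13) for all candidates. Thus every proposal belongs to the corresponding $\mathcal F_i$, and $N\ge|\mathcal N|$.

iii) Let $J=\lfloor\sigma\theta/40\rfloor$. If $J=0$, then $1+\theta$ is bounded by an absolute constant, and ii) with the exact verifier suffices.

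Otherwise, for $\ell=1,\dots,J$, put
$$
t_\ell=(1-5\delta)^{J-\ell},\qquad\tau_\ell=(1-\delta)t_\ell\ge1-5J\delta\ge1-\sigma .
$$
The learner makes $J$ passes through $\mathcal N$. In pass $\ell$ it proposes $Z(\alpha,\beta,\tau_\ell)$. The verifier returns $t_\ell\,y(\alpha)w(\beta)^\top$, whose gain is $1/(1-\delta)>1$.

Samples from earlier passes satisfy (13) because their factor $t$ is at most $(1-5\delta)t_\ell$. Earlier samples from the same pass satisfy (13) by the separation of $\mathcal N$. All proposals are therefore feasible.

It remains to check the accuracy. By (12), every plant has gain at most $1/\tau_\ell\le1+10J\delta$. Since $X_i^{-1}\preceq4I$, (3) gives $\lambda_i^\star\ge-40J\delta\ge-\theta\delta$. This implies (2), as $\lambda_i(M_{i+1})<0$. Finally, $N\ge J|\mathcal N|$ and $J\ge\sigma(1+\theta)/160$, which gives the claim after decreasing $c$. ∎

When $\mathcal W$ is the ball of radius $\eta$, this example satisfies all the assumptions of [1] and has $\Gamma\le3$. The case $\theta=\kappa$ then shows that the exponent $d+1$ in Theorem 1 ii) is sharp as well. For $n\ge2$, accepting arbitrary counter-examples in place of global minimizers thus raises the worst-case exponent by exactly one.

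### B. Interval uncertainty set

The second example shows that $\Gamma$ cannot be removed from Theorem 1 ii). Take $n=m=1$, $\eta=1$, $\varepsilon=1/2$, $\mathcal W=[-1,1]$ and $\Omega=\{0\}\times[0,4^J]$, so that $\Gamma=4^J$. Let $M_i=[0\ \ 4^{i-1}]$, $X_i=1$ and $W_i=4^{1-i}/2$.

For $j\le i\le J$ we have $0\le M_jZ_i\le1/2$, so $Z_i\in\mathcal F_i$. On the other hand, $M_{i+1}Z_i=2$, so $M_{i+1}$ is a counter-example. Hence $N\ge\log_4\Gamma$. A bound independent of the problem data therefore requires some accuracy from the verifier.

## VI. Conclusion

For fixed $n\ge2$ and $m\ge1$, the worst-case number of iterations of the CEGIS scheme of [1] is of order $(\eta/\varepsilon)^{n-1+m/2}$, and the upper bound is uniform over all compact uncertainty sets. On compact convex domains, a suitable choice of candidates makes the count logarithmic in $\eta/\varepsilon$, with the same uniformity. The lower bound relies on an unfavorable choice among feasible candidates, so it does not describe any particular LMI solver. The behavior of specific solvers, the sharp exponent for $n=1$, and the need for the factor $\sqrt{n+m}$ in Theorem 1 are not settled here.
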